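\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Rarity-free bounds for the skipping sampler on log-concave tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the skipping sampler of Moriarty, Vogrinc and Zocca slows down as the event being sampled becomes rarer. The target is a log-concave density $\rho\propto e^{-U}$ on $\RR^d$, $d\ge2$, conditioned on a tail $\{U\ge t\}$. The sampler uses uniform directions, exponential increments of mean $1/L$ and no halting. If $U$ is $L$-Lipschitz, we prove that the spectral gap is at least $c\,d^{-3}\Lambda^{-2}$, where $\Lambda$ is a condition number that does not grow with $t$. No smoothness or curvature is assumed. With the doubling trick, an approximate sample from a tail of probability $p\to0$ costs $O(\log\log(1/p))$ target evaluations starting from the mode, with a constant polynomial in $d$ and $\Lambda$. This cost bound also holds for smooth, strongly convex $U$. On the tails of $e^{-|x|}$, no algorithm using only target evaluations has a better order in $p$, and for $d\ge3$ every random walk Metropolis algorithm has relaxation time at least of order $\log(1/p)$.
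\end{abstract}

\section{Introduction}

Conditioning on a rare event tends to press a distribution against the boundary of that event. A local Markov chain must then travel along a layer which is very thin compared with its extent. The \emph{skipping sampler} of Moriarty, Vogrinc and Zocca \cite{mvz} was designed with such targets in mind: a proposal which misses the support is pushed further along the same line until the support is found. In \cite[Section 5.3]{mvz} it is applied to the \emph{intrinsic tail} of a density, the set on which the density is below a threshold. There it visibly outperforms random walk Metropolis (RWM), even in dimension $50$.

This raises a question. As the threshold is lowered, does the sampler deteriorate at all? We answer it in the following setting.

\begin{assumption}\label{ass:U}
$\rho\propto e^{-U}$ is a probability density on $\RR^d$, $d\ge2$, where $U:\RR^d\to[0,\infty)$ is convex and $U(0)=0$. For a level $t>0$ the target is
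$$\pi\propto\rho\,1_A,\qquad A:=\{U\ge t\}.$$
\end{assumption}

\noindent Write $p:=\rho(A)$ for the probability of the tail and $D:=A^c$ for the hole in the support. The set $D$ is open, convex and bounded. Let $R$ be such that $D\subset B(0,R)$. If the increments of the sampler have mean $1/L$, put
$$\Lambda:=LR/t .$$
By convexity $\{U<t'\}\subset (t'/t)D$ for $t'>t$. Hence for fixed $L$, a value of $\Lambda$ that is valid at one level is valid at all higher levels.

Theorem \ref{thm:gap} shows that if $U$ is $L$-Lipschitz and the increments are exponential, the spectral gap is at least $c\,d^{-3}\Lambda^{-2}$. Thus the relaxation time is polynomial in $d$ and $\Lambda$, and stays bounded as $p\to0$. The hole may be a polytope. Theorem \ref{thm:cost} treats deep tails and needs the Lipschitz bound only on $\{U\le 2t\}$, so it includes Gaussian densities. For fixed $d$ and $\Lambda$ it bounds the total cost of an approximate sample by $O(\log\log(1/p))$ evaluations. Proposition \ref{prop:lower} gives an example on which this order is optimal and RWM has relaxation time at least of order $\log(1/p)$.

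The results concern level sets of convex potentials. They do not cover the Gaussian mixtures simulated in \cite{mvz}, and we do not claim that the power of $d$ is optimal.

\subsection{Related work}

The performance guarantee in \cite{mvz} is a Peskun ordering: the skipping sampler has a spectral gap at least as large as that of RWM with the same underlying proposal. Explicit gaps for RWM are available for smooth potentials \cite{alpw} and for non-smooth ones \cite{liutong}. By Proposition \ref{prop:lower}, no bound for general log-concave tails obtained through this ordering can be uniform in $p$. Vempala and Wibisono \cite{vw} sample non-convex sets in polynomial time under isoperimetry and a volume growth condition, but the growth parameter of a shell diverges as the shell becomes thin. Subset simulation \cite{aubeck} passes through a number of intermediate events of order $\log(1/p)$. It also estimates $p$, which we do not attempt.

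For large $t$, a skip resembles a step of the shake-and-bake chain, or stochastic billiard, on $\partial D$ \cite{boender}. Dieker and Vempala \cite{dv} bound the mixing time of that chain under a curvature assumption, which our holes need not satisfy. Sampling near a convex surface can also be approached by special-purpose reductions to sampling from convex bodies, as in \cite{nn}. Our subject is the general-purpose sampler itself.

We will describe skipping by a transport equation whose collision term vanishes on $D$. Equations of this kind are studied in kinetic theory under geometric control conditions \cite{hkl,dhhm}. Lemma \ref{lem:bochner} borrows a device from hypocoercivity \cite{dms,clw}, which is to test the equation against the gradient of a solution of a Poisson equation. Kook and Vempala \cite{kv} use a closely related dual certificate for hit-and-run. The additional difficulty here is that the chain never changes direction inside $D$. Lemmas \ref{lem:chord} and \ref{lem:iso} overcome this with constants polynomial in $d$.

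Section \ref{sec:sampler} specifies the sampler and Section \ref{sec:results} states the results. Section \ref{sec:impl} covers implementation, Section \ref{sec:ex} gives examples, and Section \ref{sec:proofs} contains the proofs.

\section{Skipping sampler}\label{sec:sampler}

Let $\sigma$ be the uniform probability measure on the unit sphere, and fix $L>0$. We study \cite[Algorithm 1]{mvz} with directions drawn from $\sigma$, exponential increments and halting index $K=\infty$. One iteration from $x\in\RR^d$ is as follows.

\begin{enumerate}
\item Draw $\theta\sim\sigma$. Put $Z_k=x+(\xi_1+\dots+\xi_k)\theta$, where the $\xi_j$ are independent exponential variables of mean $1/L$.
\item Let $T_A=\min\{k\ge1:Z_k\in A\}$ and propose $Z=Z_{T_A}$.
\item If $x\notin A$, move to $Z$. Otherwise move to $Z$ with probability $\min\{1,\pi(Z)/\pi(x)\}$, and else remain at $x$.
\end{enumerate}

\noindent Denote by $P$ the resulting kernel on $A$, and by $\ell(x,y)$ the length of $[x,y]\cap A$. The underlying proposal density $q(v)\propto|v|^{1-d}e^{-L|v|}$ is unbounded at the origin, unlike those of \cite[Assumption 2]{mvz}, so we check reversibility directly.

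\begin{proposition}\label{prop:basic}
Under Assumption \ref{ass:U}:
\begin{enumerate}[(i)]
\item Given $x$ and $\theta$, the proposal is $y=x+s\theta$, where $s>0$ has density $L\,1_A(y)\,e^{-L\ell(x,y)}$. In particular $L\ell(x,Z)$ is a standard exponential variable.
\item $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The $Z_k$ form a Poisson process of rate $L$ on the ray, and $Z$ is its first point in $A$.

(ii) Fix $\pm\theta$ and a line in that direction. Parametrise the part of the line lying in $A$ by its own length $s\in\RR$. On this line the chain is a Metropolis chain with the symmetric proposal density $\frac L2e^{-L|s-s'|}$, so it is reversible. Both this kernel and $\min\{\pi(s),\pi(s')\}$ are positive semidefinite, and hence so is their product (compare \cite{bax}). Rejections add a nonnegative multiplication operator. Now integrate over lines and directions.
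\end{proof}

\section{Theoretical results}\label{sec:results}

The spectral gap of $P$ is
$$\lambda:=\inf\{\langle(I-P)f,f\rangle_{L^2(\pi)}:\ \Var_\pi f=1\}.$$
Put $V:=(U-t)_+$, and let $\mu$ be the probability measure with density proportional to $e^{-V}$. It is obtained from $\rho$ by cutting off the peak at the threshold, and it is log-concave. Its Poincar\'e constant $C_P$ is the least number such that $\Var_\mu g\le C_P\int|\nabla g|^2d\mu$ for all smooth $g\in L^2(\mu)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

\begin{theorem}[Spectral gap]\label{thm:gap}
Suppose that Assumption \ref{ass:U} holds and that $U$ is $L$-Lipschitz. Then for every $t>0$,
$$\lambda\;\gtrsim\;\frac{(t+d)^2}{d\,L^2\,(d^2C_P+R^2)}\;\gtrsim\;\frac1{d^3\Lambda^2}.$$
\end{theorem}

The asymptotic variance of a reversible chain is at most $2\lambda^{-1}\Var_\pi f$. So under these conditions the effective sample size per iteration is $\gtrsim d^{-3}\Lambda^{-2}$ for every $f\in L^2(\pi)$, however rare the event.

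The second result accounts for initialisation and for the cost of an iteration. It does not require a global Lipschitz bound.

\begin{theorem}[Total cost]\label{thm:cost}
There are universal constants $c_1,c_2$ with the following property. Suppose that Assumption \ref{ass:U} holds and that all subgradients of $U$ at points of $\{U\le2t\}$ have norm at most $L$. For $\varepsilon\in(0,1)$ put
$$J:=d\log(2\Lambda)+\log(1/\varepsilon),\qquad n:=\lceil c_2\,d^3\Lambda^2J\rceil ,$$
and suppose that $t\ge c_1J$. If the sampler starts at $X_0=0$, then the law of $X_n$ is within $\varepsilon$ of $\pi$ in total variation. With the doubling trick of Section \ref{sec:doubling}, the expected total number of target evaluations is
$$\lesssim\; d^3\Lambda^2J\,\big(\log\Lambda+\log\log(1/p)\big).$$
\end{theorem}

For comparison, consider $U(x)=|x|$, for which both theorems apply with $L=\Lambda=1$.

\begin{proposition}\label{prop:lower}
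Let $U(x)=|x|$.
\begin{enumerate}[(i)]
\item If $d\ge3$ and $t\ge2d$, then RWM with any symmetric proposal density has spectral gap $\lesssim1/t\le1/\log(1/p)$.
\item Let $T\ge2d$. Consider a randomised algorithm which has access to $t$ only through evaluations of $x\mapsto e^{-|x|}1_{\{|x|\ge t\}}$. Suppose that for every $t\in[T,2T]$ its output is within $1/4$ of $\pi$ in total variation. Then for some such $t$ its expected number of evaluations is at least $\frac12\log_2\log(1/p)-4$.
\end{enumerate}
\end{proposition}

\section{Implementation}\label{sec:impl}

\subsection{Choice of $q$ and $K$}

The only tuning parameter is $L$. It may be overestimated, at the price of a proportionally larger $\Lambda$. Neither $R$ nor any derivative of $U$ is used in an iteration. No halting is needed because $D$ is bounded.

\subsection{The doubling trick}\label{sec:doubling}

Crossing $D$ one increment at a time can take of order $LR=\Lambda t$ evaluations. The doubling trick of \cite[Section 4.3]{mvz} avoids this. If $Z_1\in A$ there is nothing to do. Otherwise convexity of $D$ implies that $Z_k\in A$ exactly when $k\ge T_A$. One tests $k=2,4,8,\dots$ until $Z_k\in A$, and then bisects on $k$. Only the tested points need to be generated, using gamma variables for the forward search and beta variables for the bisection.

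This takes at most $2\log_2T_A+3$ evaluations. Since $T_A-1$ is at most the number of Poisson points in $D$, we have $\E T_A\le1+2LR$. By Jensen's inequality, from any state,
\begin{equation}\label{eq:percost}
\E[\text{evaluations in one iteration}]\le2\log_2(1+2\Lambda t)+3 .
\end{equation}

\section{Examples}\label{sec:ex}

\subsection{Gaussian and well-conditioned densities}

Suppose that $\alpha I\preceq\nabla^2U\preceq\kappa\alpha I$ with $\alpha>0$. Then $U(x)\ge\alpha|x|^2/2$ and $|\nabla U|^2\le2\kappa\alpha U$. In Theorem \ref{thm:cost} we may therefore take $R=\sqrt{2t/\alpha}$ and $L=2\sqrt{\kappa\alpha t}$, which gives $\Lambda=\sqrt{8\kappa}$ at every level. For $\varepsilon=1/4$, and $t$ above a universal multiple of $d\log(2\kappa)$, the total cost is
$$\lesssim d^4\kappa\log(2\kappa)\,\log\log(1/p).$$
Here the term $\log\Lambda$ has been absorbed for $p\le e^{-\kappa}$; for larger $p$ it must be added to $\log\log(1/p)$, as in the theorem.

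\subsection{A polytope with exponentially many facets}

Let $U(x)=\sum_i|x_i|$. Then $\rho$ is a product of Laplace densities, $D$ has $2^d$ facets, $L=\sqrt d$ and $R=t$. If $X\sim\mu$, then $X/U(X)$ is uniform on the $\ell_1$ sphere and independent of $U(X)$. Hence, by \eqref{eq:expmoment} below,
$$\E|X|^2=\tfrac{2}{d+1}\E U(X)^2\lesssim(t+d)^2/d .$$
The covariance of $\mu$ is a multiple of the identity. Klartag's bound $C_P\lesssim\|\mathrm{Cov}(\mu)\|_{\rm op}\log d$ for log-concave measures \cite{klartag} and Theorem \ref{thm:gap} now give
$$\lambda\gtrsim\frac1{d^2\log d}\qquad\text{for every }t>0 .$$

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gap}}

We extend a function $f$ on $A$ to a function $F(x,\theta)$ which is constant along each chord of $D$. If $f$ has small Dirichlet form, we show in turn that $F$ hardly depends on $\theta$, that $F$ is nearly constant, and that $f$ is nearly constant.

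For a function $H(x,\theta)$ and $B\subset\RR^d$ write
$$\|H\|_B^2:=\int_B\int|H|^2\,d\sigma\,e^{-V}dx,\qquad \bar H(x):=\int H(x,\theta)\,\sigma(d\theta),\qquad H^\perp:=H-\bar H .$$
We omit $B$ when $B=\RR^d$, and write $\langle\cdot,\cdot\rangle$ for the corresponding inner product. Matrices carry the Hilbert--Schmidt norm. Note that $e^{-V}=1$ on $D$, and that $\|H^\perp\|_B\le\|H-k\|_B$ for every function $k$ of $x$ alone.

For $z\in D$, let $b=b(z,\theta)$ be the point at which the ray from $z$ in direction $\theta$ meets $\partial D$, and let $a=b(z,-\theta)$. Fix a Borel choice $\nu$ of outer unit normal on $\partial D$, and let $dS$ be surface measure. On oriented chords we use the measure $m$ given by $\sigma(d\theta)$ times Lebesgue measure on $\theta^\perp$. It is invariant under reversal of the chord, and
\begin{equation}\label{eq:m}
dm=(\theta\cdot\nu(b))_+\,dS(b)\,\sigma(d\theta).
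\end{equation}
If $H$ is constant along chords, then
\begin{equation}\label{eq:fubini}
\|H\|_D^2=\int|a-b|\,H^2\,dm\le2R\int H^2dm .
\end{equation}

The first lemma is purely geometric. It holds for every bounded open convex set $D\subset\RR^d$, $d\ge2$.

\begin{lemma}[Crossing chords]\label{lem:chord}
Let $\phi$ be a bounded Borel function on $\partial D$. Put $G=\frac12(\phi(a)+\phi(b))$ and $\delta=\phi(b)-\phi(a)$. There is a universal constant $c_0$ such that for all $\eta\in(0,\frac12]$,
\begin{equation}\label{eq:chord}
\|G^\perp\|_D^2\le c_0\eta^{-2}\|\delta\|_D^2+8\eta\|G\|_D^2 .
\end{equation}
\end{lemma}

\begin{proof}
First let $d=2$. We show that the right side of \eqref{eq:chord} bounds
\begin{equation}\label{eq:double}
2\|G^\perp\|_D^2=\int_D\iint\big(G(z,\theta)-G(z,\theta')\big)^2\sigma(d\theta)\sigma(d\theta')\,dz .
\end{equation}
For $u\in\partial D$ let $g_u(x)=(u-x)\cdot\nu(u)$. This affine function vanishes at $u$ and is positive on $D$. Seen from $z$, an arc element $du$ subtends the angle $g_u(z)|u-z|^{-2}du$. Together with \eqref{eq:m} and \eqref{eq:fubini}, this shows that $\|\delta\|_D^2$ is a universal multiple of
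\begin{equation}\label{eq:planar}
\iint\frac{g_u(v)g_v(u)}{|u-v|^2}\,(\phi(u)-\phi(v))^2\,du\,dv .
\end{equation}
Call a pair $u,v\in\partial D$ \emph{good for $z$} if
$$g_u(v)\ge\eta\,g_u(z)\quad\text{and}\quad g_v(u)\ge\eta\,g_v(z).$$

\emph{Good pairs.} Fix $u\neq v$, and consider those $z\in D$ for which the pair is good and $|z-v|\ge|u-v|/2$. They satisfy $g_v(z)|v-z|^{-2}\le4\eta^{-1}g_v(u)|u-v|^{-2}$, and they lie in the strip $0<g_u(z)\le g_u(v)/\eta$. The integral of $g_u(z)|u-z|^{-2}$ over this strip is
$$\int_0^{g_u(v)/\eta}\int_\RR\frac{y}{x^2+y^2}\,dx\,dy\lesssim g_u(v)/\eta .$$
The remaining $z$ satisfy $|z-u|\ge|u-v|/2$ and are treated symmetrically. Therefore
$$\int_D1_{\{u,v\text{ good for }z\}}\frac{g_u(z)\,g_v(z)}{|u-z|^2|v-z|^2}\,dz\lesssim\eta^{-2}\,\frac{g_u(v)g_v(u)}{|u-v|^2}.$$
Let primes denote quantities evaluated at $(z,\theta')$. Multiplying by $(\phi(u)-\phi(v))^2$, integrating and using \eqref{eq:planar}, we get
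\begin{equation}\label{eq:good}
\int_D\iint1_{\{b,b'\text{ good for }z\}}(\phi(b)-\phi(b'))^2\,\sigma(d\theta)\sigma(d\theta')\,dz\lesssim\eta^{-2}\|\delta\|_D^2 .
\end{equation}
Since $\sigma$ is symmetric, the same holds for each of the four pairs in $\{a,b\}\times\{a',b'\}$.

Call $(z,\theta,\theta')$, with $\theta'\ne\pm\theta$, \emph{exceptional} if none of these four pairs is good for $z$. For any one of the pairs $(u,v)$,
$$|G-G'|\le|\phi(u)-\phi(v)|+\tfrac12|\delta|+\tfrac12|\delta'| .$$
By \eqref{eq:good}, the non-exceptional triples thus contribute at most $c_0\eta^{-2}\|\delta\|_D^2$ to \eqref{eq:double}.

\emph{Exceptional triples.} Fix $\theta,\theta'$ and a chord $[a,b]$ in direction $\theta$. We claim that the exceptional $z$ on this chord form a set of diameter at most $2\eta|a-b|$. Let $z_1,z_2$ be two of them. Write $v_i=b(z_i,\theta')=z_i+y_i\theta'$, numbered so that $y_2\ge y_1$. Choose $u\in\{a,b\}$ such that $z_2=z_1+\alpha(u-z_1)$ with $\alpha\ge0$. Then
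$$v_2=z_1+\alpha(u-z_1)+\alpha'(v_1-z_1),\qquad\alpha':=y_2/y_1\ge1 .$$
The pair $u,v_1$ is not good for $z_1$. So one of $g_u,g_{v_1}$, say $g$, is at most $\eta g(z_1)$ at both $u$ and $v_1$. As $g$ is affine,
$$0\le g(v_2)\le g(z_1)\big(1-(1-\eta)(\alpha+\alpha')\big).$$
Hence $\alpha\le(1-\eta)^{-1}-1\le2\eta$, which proves the claim.

Since $G$ is constant along chords, the integral of $G^2$ over exceptional triples is at most $2\eta\|G\|_D^2$. By symmetry the same holds for $G'^2$. These triples therefore contribute at most $8\eta\|G\|_D^2$ to \eqref{eq:double}, and the planar case follows.

\emph{Higher dimensions.} Let $\theta,\theta'$ be independent with law $\sigma$, and let $\Pi$ be their span. Given $\Pi$, each of them is uniform on the unit circle of $\Pi$. Write $\Var_\Pi$ for the variance over this circle. Subtracting the mean over the circle from both $G$ and $G'$ gives
$$\Var_\sigma G(z,\cdot)=\tfrac12\E(G-G')^2\le2\,\E\Var_\Pi G(z,\cdot).$$
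Apply the planar bound on \eqref{eq:double} to each section $D\cap(y+\Pi)$, integrate over $y\in\Pi^\perp$, and average over $\Pi$. This gives \eqref{eq:chord}.
\end{proof}

From now on $U$ is $L$-Lipschitz and $f$ is a bounded Borel function on $A$. Such functions are dense in $L^2(\pi)$, so they suffice for bounding $\lambda$. Write $y=x+s\theta$. By Proposition \ref{prop:basic}, the Dirichlet form $\langle(I-P)f,f\rangle_{L^2(\pi)}$, multiplied by $\int_Ae^{-V}$, equals
$$\cE:=\frac L2\int_A\int\int_0^\infty1_A(y)\,e^{-L\ell(x,y)}e^{-\max\{V(x),V(y)\}}(f(y)-f(x))^2\,ds\,d\sigma\,dx .$$
Since $V$ is $L$-Lipschitz and vanishes on $D$,
\begin{equation}\label{eq:lip}
|V(y)-V(x)|\le L\ell(x,y).
\end{equation}
It follows that
$$\cE':=2L\int_A\int\int_0^\infty1_A(y)\,e^{-2L\ell(x,y)}e^{-V(x)}(f(y)-f(x))^2\,ds\,d\sigma\,dx\;\le\;4\cE .$$

For every $x\in\RR^d$, let $F(x,\theta)$ be the mean of $f$ at a skipping proposal of rate $2L$:
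$$F(x,\theta):=2L\int_0^\infty1_A(y)\,e^{-2L\ell(x,y)}f(y)\,ds,\qquad r:=1_A\,(F-f).$$
Then $F$ is bounded, and $F(\cdot,\theta)$ is Lipschitz on every line in direction $\theta$. Differentiation and Jensen's inequality give
\begin{equation}\label{eq:transport}
\theta\cdot\nabla F=2Lr,\qquad\|F^\perp\|_A^2\le\|r\|^2\le\cE'\le4\cE .
\end{equation}
Adding a constant to $f$ adds the same constant to $F$, so we may assume that $\langle F,1\rangle=0$.

\begin{lemma}[Dependence on the direction]\label{lem:iso}
There is a universal constant $c_3$ such that for all $\eta\in(0,\frac12]$,
$$\|F^\perp\|^2\le c_3\eta^{-2}(1+\sqrt d\,LR)\,\cE+32\eta\|F\|^2 .$$
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent exponential variables of rate $2L$. On a chord in direction $\theta$ we have $F(z,\theta)=F(b,\theta)=\E f(b+\xi\theta)$.

Keep in $\cE$ only the moves from $x=a-s'\theta$ to $y=b+s\theta$, where $s,s'>0$. For these moves $\ell(x,y)=s+s'$ and $\max\{V(x),V(y)\}\le L(s+s')$. Hence
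\begin{equation}\label{eq:cross}
\int\big(F(b,\theta)-F(a,-\theta)\big)^2dm\le\int\E\big(f(b+\xi\theta)-f(a-\xi'\theta)\big)^2dm\le8L\cE .
\end{equation}

For $u\in\partial D$ let $\gamma_u(d\theta)=c_d^{-1}(\theta\cdot\nu(u))_+\sigma(d\theta)$, where $c_d=\int(\theta_1)_+d\sigma\gtrsim d^{-1/2}$. Define
$$\phi(u):=\int F(u,\theta)\,\gamma_u(d\theta),\qquad\beta:=F(b,\theta)-\phi(b).$$
If $\theta\cdot\nu(u)$ and $\theta'\cdot\nu(u)$ are positive, then $u+s\theta+s'\theta'\in A$ for all $s,s'\ge0$. We may therefore compare $f(u+\xi\theta)$ with $f(u+\xi'\theta')$ through the fourth corner $u+\xi\theta+\xi'\theta'$ of a parallelogram. By \eqref{eq:m}, Jensen's inequality and symmetry,
\begin{align*}
\int\beta^2dm&=\frac{c_d}2\int_{\partial D}\iint\big(F(u,\theta)-F(u,\theta')\big)^2\gamma_u(d\theta)\gamma_u(d\theta')\,dS(u)\\
&\le2c_d\int_{\partial D}\iint\E\big(f(u+\xi\theta+\xi'\theta')-f(u+\xi\theta)\big)^2\gamma_u(d\theta)\gamma_u(d\theta')\,dS(u).
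\end{align*}
Fix $\theta$. By convexity, the map $(u,s)\mapsto x=u+s\theta$ is injective on $\{\theta\cdot\nu(u)>0,\ s>0\}$. It carries $\theta\cdot\nu(u)\,dS(u)\,ds$ to Lebesgue measure on a subset of $A$. The density of $\xi$ satisfies $2Le^{-2Ls}\le2Le^{-V(x)}$. The ray from $x$ in direction $\theta'$ stays in $A$, so $x+\xi'\theta'$ is distributed as the proposal appearing in $\cE'$. Finally $\gamma_u(d\theta')\le c_d^{-1}\sigma(d\theta')$. Together these give
\begin{equation}\label{eq:beta}
\int\beta^2dm\le\frac{4L}{c_d}\,\cE'\lesssim\sqrt d\,L\,\cE .
\end{equation}

Define $G$ and $\delta$ from $\phi$ as in Lemma \ref{lem:chord}. By \eqref{eq:cross}, \eqref{eq:beta} and the reversal invariance of $m$, we have $\int\delta^2dm\lesssim\sqrt dL\cE$. On $D$ we have $F-G=\beta+\delta/2$, so \eqref{eq:fubini} gives
$$\|\delta\|_D^2+\|F-G\|_D^2\lesssim\sqrt d\,LR\,\cE .$$
Now combine \eqref{eq:chord} with
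$$\|F^\perp\|_D^2\le2\|G^\perp\|_D^2+2\|F-G\|_D^2,\qquad\|G\|_D^2\le2\|F\|^2+2\|F-G\|_D^2,$$
and add the bound on $\|F^\perp\|_A^2$ from \eqref{eq:transport}.
\end{proof}

Put
$$M:=\frac{L^2(d^2C_P+R^2)}{t+d},\qquad W(x):=\frac{x}{\max\{1,|x|/R\}} .$$
The field $W$ is $1$-Lipschitz and $|W|\le R$. Convexity gives $x\cdot\nabla U(x)\ge U(x)$ almost everywhere, and $U(x)\ge t\max\{1,|x|/R\}$ on $A$. Hence
\begin{equation}\label{eq:W}
W\cdot\nabla V\ge t\,1_A\quad\text{almost everywhere}.
\end{equation}
This inequality expresses the thinness of the layer that carries $\pi$. Each of the next two lemmas gains a factor $t+d$ from it.

\begin{lemma}[Dependence on the position]\label{lem:bochner}
We have $\|F\|^2\le5\|F^\perp\|^2+54M\|r\|^2$.
\end{lemma}

\begin{proof}
For $\psi\in C_c^\infty(\RR^d)$ put $\cL\psi=\Delta\psi-\nabla V\cdot\nabla\psi$. Then
\begin{equation}\label{eq:ell}
\|\nabla\psi\|^2\le C_P\|\cL\psi\|^2,\qquad\|\nabla^2\psi\|\le\|\cL\psi\| .
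\end{equation}
The first bound follows from $\|\nabla\psi\|^2=-\langle\psi-\mu(\psi),\cL\psi\rangle$. For smooth convex $V$, the second follows from Bochner's identity $\|\cL\psi\|^2=\|\nabla^2\psi\|^2+\langle\nabla^2V\,\nabla\psi,\nabla\psi\rangle$. It extends to our $V$ by mollification and dominated convergence.

The functions $\cL\psi$ are dense among the mean-zero functions in $L^2(\mu)$, by the following standard argument (compare \cite{cfm}). Suppose that $k\in L^2(\mu)$ is orthogonal to all of them. Then $\Delta(ke^{-V})=-\dv(ke^{-V}\nabla V)\in H^{-1}_{\rm loc}$. So $k\in H^1_{\rm loc}$ and $\dv(e^{-V}\nabla k)=0$. Testing with $\chi^2k$, for $\chi\in C_c^\infty$, gives $\|\chi\nabla k\|\le2\|k\nabla\chi\|$. Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$ shows that $k$ is constant.

By \eqref{eq:W} and integration by parts,
$$t\|\nabla\psi\|_A^2\le\int\dv(|\nabla\psi|^2W)\,e^{-V}dx\le d\|\nabla\psi\|^2+2R\|\nabla\psi\|\,\|\nabla^2\psi\| .$$
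With \eqref{eq:ell}, this gives $(t+d)\|\nabla\psi\|_A^2\le(2dC_P+2R\sqrt{C_P})\|\cL\psi\|^2$. Thus
\begin{equation}\label{eq:trace}
dL^2\|\nabla\psi\|_A^2\le3M\|\cL\psi\|^2 .
\end{equation}

The integral of $\theta\cdot\nabla\big(F\,(\theta\cdot\nabla\psi)\,e^{-V}\big)$ over $x$ and $\theta$ is zero. Expanding it, and using \eqref{eq:transport} and $\int\theta\theta^Td\sigma=I/d$, we obtain
$$\frac1d\langle\bar F,\cL\psi\rangle=-\langle F^\perp,\theta^T\nabla^2\psi\,\theta\rangle+\big\langle(\theta\cdot\nabla V)F^\perp-2Lr,\ \theta\cdot\nabla\psi\big\rangle .$$
For a symmetric matrix $H$,
$$\Var_\sigma(\theta^TH\theta)=\frac{2\,(|H|^2-(\operatorname{tr}H)^2/d)}{d(d+2)}\le\frac{2|H|^2}{d^2}.$$
So the first term on the right is at most $\sqrt2\,d^{-1}\|F^\perp\|\,\|\cL\psi\|$. The function $(\theta\cdot\nabla V)F^\perp-2Lr$ vanishes on $D$ and has norm at most $3L\|r\|$. So the second term is at most $3Ld^{-1/2}\|r\|\,\|\nabla\psi\|_A$. By \eqref{eq:trace},
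$$\langle\bar F,\cL\psi\rangle\le\big(\sqrt2\,\|F^\perp\|+\sqrt{27M}\,\|r\|\big)\|\cL\psi\| .$$
Since $\bar F$ has mean zero, density gives $\|\bar F\|^2\le4\|F^\perp\|^2+54M\|r\|^2$. Finally $\|F\|^2=\|\bar F\|^2+\|F^\perp\|^2$.
\end{proof}

\begin{lemma}[Return to the support]\label{lem:return}
We have $\dfrac{t+d}{2d}\,\|f\|_A^2\le3\|F\|^2+(18M+5LR+2)\|r\|^2$.
\end{lemma}

\begin{proof}
The integral of $\theta\cdot\nabla\big(F^2\,(\theta\cdot W)\,e^{-V}\big)$ is zero, since $e^{-V}$ is integrable and tends to zero at infinity, while the other factors and their derivatives along lines are bounded. Thus
$$\langle F^2,(\theta\cdot W)(\theta\cdot\nabla V)\rangle=\langle F^2,\theta^T\nabla W\theta\rangle+4L\langle Fr,\theta\cdot W\rangle .$$
On $A$ write $F=f+r$, and note that $\|f\,\theta\cdot W\|_A\le Rd^{-1/2}\|f\|_A$. By \eqref{eq:W}, the left side is at least
$$\frac td\|f\|_A^2-\frac{2LR}{\sqrt d}\|f\|_A\|r\|-LR\|r\|^2 .$$
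The right side is at most $\|F\|^2+4LRd^{-1/2}\|f\|_A\|r\|+4LR\|r\|^2$. Adding the inequality $\|f\|_A^2\le2\|F\|^2+2\|r\|^2$ yields
$$\frac{t+d}d\|f\|_A^2\le3\|F\|^2+\frac{6LR}{\sqrt d}\|f\|_A\|r\|+(5LR+2)\|r\|^2 .$$
The middle term is at most $\frac{t+d}{2d}\|f\|_A^2+\frac{18L^2R^2}{t+d}\|r\|^2$, and $\frac{L^2R^2}{t+d}\le M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We first check that
\begin{equation}\label{eq:M}
1+\sqrt d\,LR\lesssim M .
\end{equation}
Let $X\sim\mu$ and $s^2=\E|X-\E X|^2$, so that $s^2\le dC_P$. Integration by parts gives $d=\E[(X-\E X)\cdot\nabla V(X)]\le Ls$. Since $B(0,t/L)\subset D$, the density of $\mu$ is at most the reciprocal of the volume of that ball. Under this constraint the second moment is minimised by the uniform law on a ball, so $s^2\ge\frac d{d+2}(t/L)^2$. Writing $S^2=d^2C_P+R^2$, we obtain
$$L^2S^2\ge dL^2s^2\ge d\max\{d^2,t^2/2\}\ge d(t+d)^2/8\ge1 .$$
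Hence $M=L^2S^2/(t+d)\ge\sqrt{d/8}\,LS\ge\sqrt{d/8}\max\{1,LR\}$, which proves \eqref{eq:M}.

Insert Lemma \ref{lem:iso} with $\eta=1/320$ into Lemma \ref{lem:bochner}. The resulting term $\frac12\|F\|^2$ is finite and can be moved to the left. By \eqref{eq:transport} and \eqref{eq:M} we get $\|F\|^2\lesssim M\cE$. Lemma \ref{lem:return} then gives
$$\Big(\int_Ae^{-V}\Big)\Var_\pi f\le\|f\|_A^2\lesssim\frac{dM}{t+d}\,\cE ,$$
which is the first inequality of the theorem.

For the second, convexity gives $V(x/2)\le V(x)/2$, and so
\begin{equation}\label{eq:expmoment}
\E e^{V(X)/2}\le\frac{\int e^{-V(x/2)}dx}{\int e^{-V(x)}dx}=2^d,\qquad\text{whence}\quad\E V(X)^2\lesssim d^2 .
\end{equation}
Every log-concave probability measure satisfies $C_P\lesssim\E|X|^2$ \cite{kls,bobkov}. Since $|x|\le R(1+V(x)/t)$, we obtain $C_P\lesssim R^2(t+d)^2/t^2$. Therefore $L^2S^2\lesssim d^2\Lambda^2(t+d)^2$, as required.
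\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}

\begin{lemma}\label{lem:tail}
Under Assumption \ref{ass:U} we have $p\le2^de^{-t/2}$. If moreover $t\ge2d$, then $\pi(V\ge v)\le e^{-v/2}$ for all $v\ge0$.
\end{lemma}

\begin{proof}
The computation in \eqref{eq:expmoment} also gives $\int e^{U/2}d\rho\le2^d$, and the first claim follows from Markov's inequality.

For the second, condition on the direction $\theta$ of $x=s\theta$. On $A$ the function $v(s)=V(s\theta)$ is convex, and $sv'(s)\ge t\ge2d$. So $s^{d-1}e^{-v(s)/2}$ and $1/v'(s)$ are both nonincreasing. The conditional density of $V$ is proportional to $s^{d-1}e^{-v}/v'$, which is $e^{-v/2}$ times a nonincreasing function of $v$. It is therefore stochastically dominated by the exponential law of rate $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
We take $c_1\ge8$, so that $t\ge2d$. Let $\tilde U$ be the supremum of the affine functions that support $U$ at points of $\{U\le2t\}$. It is convex, nonnegative and $L$-Lipschitz, and it equals $U$ on that set. By convexity along rays from the origin, it exceeds $2t$ elsewhere. Thus $\tilde U$ defines the same sets $A$ and $D$ as $U$. Write $\tilde V$, $\tilde\pi$, $\tilde\lambda$ and $\tilde X_k$ for the corresponding objects, with $\tilde X_0=0$.

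Let $s_0(\theta)\in[t/L,R]$ be the distance from $0$ to $\partial D$ in direction $\theta$; in particular $\Lambda\ge1$. With respect to $ds\,\sigma(d\theta)$ on $\{s\ge s_0\}$, the point $\tilde X_1=s\theta$ has density $Le^{-L(s-s_0)}\le Le^{-\tilde V(s\theta)}$. The density of $\tilde\pi$ is $s^{d-1}e^{-\tilde V(s\theta)}/N$, where $N$ is the normalising constant. Since $\tilde V(s\theta)\ge t(s/s_0-1)$,
$$N\le R^d\int_0^\infty(1+y)^{d-1}e^{-ty}dy\le2R^d/t .$$
The ratio of the two densities is thus at most $LN(L/t)^{d-1}\le2\Lambda^d$. By invariance of $\tilde\pi$, the law of $\tilde X_k$ is at most $2\Lambda^d\tilde\pi$ for every $k\ge1$. By Proposition \ref{prop:basic}(ii), the law of $\tilde X_n$ is within $\Lambda^{d/2}e^{-(n-1)\tilde\lambda}$ of $\tilde\pi$.

Drive the chains $X$ and $\tilde X$ by the same random variables. They agree until a proposal has $\tilde V>t$. By \eqref{eq:lip}, such a proposal requires either $\tilde V(\tilde X_k)>t/2$ or $L\ell(\tilde X_k,Z)>t/2$. By Lemma \ref{lem:tail} and Proposition \ref{prop:basic}(i), this has probability at most $2\Lambda^de^{-t/4}+e^{-t/2}$ at each step. Also, $\pi$ and $\tilde\pi$ have the same conditional law on $\{U\le2t\}$, and each gives mass at most $e^{-t/2}$ to the complement. Altogether,
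$$\|\mathrm{Law}(X_n)-\pi\|_{\rm TV}\le\Lambda^{d/2}e^{-(n-1)\tilde\lambda}+4n\Lambda^de^{-t/4}.$$

Note that $J>1$, and that each of $d$, $\Lambda^d$, $J$ and $1/\varepsilon$ is at most $e^J$. Theorem \ref{thm:gap} gives $\tilde\lambda\gtrsim d^{-3}\Lambda^{-2}$, so a large enough $c_2$ makes the first term at most $\varepsilon/2$. Then $n\le(c_2+1)e^{5J}$, so a large enough $c_1$ does the same for the second term.

Finally $t\ge8d\log2$, so Lemma \ref{lem:tail} gives $\log(1/p)\ge t/4>e$. The cost bound now follows from \eqref{eq:percost}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

Under $\rho$, the norm $|x|$ has the gamma law of shape $d$. Hence $p\ge e^{-t}$, that is, $\log(1/p)\le t$.

(i) Let $\omega_d$ be the area of the unit sphere in $\RR^d$. Put $S_s=\{t\le|x|\le s\}$ and $N=\omega_d\int_t^\infty s^{d-1}e^{-s}ds$. In stationarity, an increment $v\ne0$ is accepted with probability
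$$\alpha(v)=\int\min\{\pi(x),\pi(x+v)\}\,dx=\frac1N\int_t^\infty e^{-s}\,\mathrm{Leb}\big(S_s\cap(S_s-v)\big)\,ds .$$
Let $w$ be the component of $x$ orthogonal to $v$. In the variables $|x|^2/2$ and $|x+v|^2/2$, Lebesgue measure has density $\omega_{d-1}|w|^{d-3}/|v|$. On $S_s\cap(S_s-v)$ each of these variables lies in an interval of length at most $s(s-t)$, and $|w|^2\le s^2-|v|^2/4$. The intersection is empty unless $u:=|v|/(2s)\le1$, and then
$$|v|^2\,\mathrm{Leb}\big(S_s\cap(S_s-v)\big)\le2\omega_{d-1}\,u(1-u^2)^{(d-3)/2}\,s^d(s-t)^2\lesssim\omega_d\,s^d(s-t)^2 .$$
Here we used $u(1-u^2)^{(d-3)/2}\le(d-2)^{-1/2}$ and $\omega_{d-1}\lesssim\sqrt d\,\omega_d$. By Lemma \ref{lem:tail},
$$|v|^2\alpha(v)\lesssim\E_\pi[(t+V)V^2]\lesssim t .$$
For RWM with proposal $q$, the Dirichlet forms of the $d$ coordinate functions sum to $\frac12\int|v|^2\alpha(v)q(v)\,dv\lesssim t$. Their variances sum to $\E_\pi|x|^2\ge t^2$. The gap is therefore $\lesssim1/t$.

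(ii) Consider the levels $t_j=T+5j$, $j=0,1,\dots$, that lie in $[T,2T]$. There are at least $T/5$ of them. Suppose that the expected number of evaluations is at most $Q$ at each. Say that a run at level $t_j$ \emph{succeeds} if it uses at most $2Q$ evaluations and its output has norm in $[t_j,t_j+5)$. By Lemma \ref{lem:tail} and Markov's inequality, this has probability at least $1-e^{-5/2}-\frac14-\frac12>\frac18$.

Fix the internal randomness of the algorithm. An evaluation at a given point has only two possible answers, so runs with at most $2Q$ evaluations produce at most $2^{2Q}$ different outputs. Each output is a success for at most one level. Averaging over the randomness gives $2^{2Q}\ge T/40$. Since $\log(1/p)\le2T$ at every one of these levels, the claim follows. \qed

\end{document}
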